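# Four Redundancy Rates for Sequential Prediction via Alphabet Decomposition

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which alphabet decompositions preserve the logarithmic point-wise redundancy of binary Context Tree Weighting (CTW) predictors. A decomposition is any family of binary problems, and the binary forecasts may be recombined by any smooth rule. We prove that redundancy $O(\log n)$ is attainable if and only if the family contains a decomposition tree. The best worst-case rate is $\Theta(\log^2 n)$ for one-vs-all and $\Theta(\sqrt{n\log n})$ for all-pairs. More generally, on sequences whose transition frequencies stay away from zero, every decomposition has exactly one of the rates $\log n$, $\log^2 n$, $\sqrt{n\log n}$ and $n$, and we give a criterion for each. In addition, we show that a change of zero-order estimator yields a flat scheme with logarithmic redundancy.

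## 1. Introduction

A common way to predict a sequence over a large alphabet is to break each symbol into binary decisions, give every decision its own predictor, and recombine the forecasts. In lossless compression the binary predictor is often the CTW algorithm of Willems et al. (1995). Its redundancy is logarithmic on every individual sequence, and one would like the combined predictor to inherit this guarantee.

Begleiter and El-Yaniv (2006) proved that it does when the decisions are arranged in a tree, a scheme they call DECO. They also tested two flat schemes from supervised learning, for which they gave no bounds. On a reduced Calgary Corpus the average log-losses were 3.13 for DECO, 3.84 for one-vs-all and 3.91 for all-pairs. The flat schemes use more binary predictors than a tree does, and each of those predictors has logarithmic redundancy. We therefore ask: *which decompositions inherit the point-wise guarantee of their components, and what is the redundancy of those that do not?*

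Average-case theory suggests that little is lost. An inequality of Ben-Yishai and Ordentlich (2021) implies that one-vs-all has logarithmic *expected* redundancy on Markov sources. The point-wise answer is different. The best worst-case rates of the three schemes are

$$\text{tree: }\Theta(\log n),\qquad \text{one-vs-all: }\Theta(\log^2 n),\qquad \text{all-pairs: }\Theta(\sqrt{n\log n}).$$

The lower bounds hold for every smooth recombination rule. The upper bounds hold on every sequence and are attained by classical rules.

Our main result, Theorem 18, extends this to all decompositions. On sequences whose transition frequencies stay away from zero, these three rates and the linear rate are the only possibilities. The rate is logarithmic exactly when the decomposition contains a tree. It is polylogarithmic exactly when a certain finite linear system is solvable.

We use the following notation. The alphabet $\Sigma$ has $k\ge3$ symbols. A depth $D\ge1$ and an initial context $\mathbf x_{1-D}^0$ are fixed, and $s_t=\mathbf x_{t-D}^{t-1}$ is the context at time $t$. A source is a transition matrix $P=(p_s)_{s\in\Sigma^D}$, and it assigns probability $P(\mathbf x_1^n)=\prod_t p_{s_t}(x_t)$. This class includes all $D$-bounded tree sources. The *point-wise redundancy* of an algorithm on $\mathbf x_1^n$ is

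$$R_n=\max_P\log P(\mathbf x_1^n)-\log P_{\rm ALG}(\mathbf x_1^n).$$

Logarithms are natural, and $\rho_t=\sqrt{(\log t)/t}$. Implied constants may depend on $k$, $D$ and the algorithm.

## 2. Preliminaries

We first define general decompositions and then collect the properties of binary CTW that we need. Earlier work is discussed in Section 7.

### 2.1 Decompositions and Decoders

Let $\mathcal Z$ be the set of strictly positive distributions on $\Sigma$. For $m\in\mathbb R^\Sigma$ and $V\subseteq\Sigma$, write $m(V)=\sum_{\sigma\in V}m(\sigma)$.

A *split* $e=A_e|B_e$ is an unordered pair of disjoint nonempty subsets of $\Sigma$, called its sides. Put $C_e=A_e\cup B_e$ and $\pi_e(p)=p(A_e)/p(C_e)$. For $z\in(0,1)$ define

$$b_e(z,x)=\begin{cases}z,&x\in A_e;\\ 1-z,&x\in B_e;\\ 1,&x\notin C_e,\end{cases}\qquad \psi_e(z,x)=\frac{\partial}{\partial z}\log b_e(z,x).$$

Note that $\pi_e(p)=z$ if and only if $\sum_xp(x)\psi_e(z,x)=0$.

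Each split has its own binary CTW predictor with $k$-ary contexts. It is updated when $x_t\in C_e$. Before each round it reports a forecast $q_{e,t}$ for the probability of $A_e$ given $C_e$.

**Definition 1** *A decomposition is a set $\mathcal E$ of splits. Let $\pi=(\pi_e)_{e\in\mathcal E}$. A decoder is a map $\Phi:(0,1)^{\mathcal E}\to\mathcal Z$ that is infinitely differentiable on an open set containing $\pi(\mathcal Z)$. The resulting algorithm predicts $x_t$ with the distribution $\Phi(q_t)$, where $q_t=(q_{e,t})_{e\in\mathcal E}$.*

One-vs-all consists of the splits $\{\sigma\}|\Sigma\setminus\{\sigma\}$, and all-pairs consists of the splits $\{\sigma\}|\{\sigma'\}$. Three properties of $\mathcal E$ will determine its redundancy.

**Definition 2**

*(i) $\mathcal E$ **contains a tree** if it includes the splits at all internal nodes of some full binary tree with leaf set $\Sigma$.*

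*(ii) $\mathcal E$ **spans the entropy** if the function*
$$H(m)=\sum_\sigma m(\sigma)\log\frac{m(\sigma)}{m(\Sigma)},\qquad m\in(0,\infty)^\Sigma,$$
*is a real linear combination of the $4|\mathcal E|$ functions*
$$m(V)\log\frac{m(V')}{m(C_e)},\qquad e\in\mathcal E,\quad V,V'\in\{A_e,B_e\}.\tag{1}$$

*(iii) $\mathcal E$ is **identifying** if $\pi$ is injective on $\mathcal Z$.*

The chain rule for entropy shows that (i) implies (ii). Lemma 7 will show that (ii) implies (iii).

**Observation 3** *The constant $1$ and the functions $\log m(V)$, $\emptyset\ne V\subseteq\Sigma$, are linearly independent over the rational functions of $m$.*

To see this, restrict a supposed relation to a generic line, on which the forms $m(V)$ have distinct zeros. Analytic continuation around one zero changes only one logarithm, so the coefficient of that logarithm vanishes.

Hence (ii) can be tested by comparing the coefficients of the terms $m(\sigma)\log m(V)$. This is a linear system of size polynomial in $k$ and $|\mathcal E|$.

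### 2.2 The Binary CTW Predictors

All quantities at time $t$ are computed from $\mathbf x_1^{t-1}$, and we often omit $t$. The letter $s$ denotes a context of length $D$, and $u\prec s$ means that $u$ is a proper suffix of $s$. Let $N^t_u(V)$ count the times $i<t$ at which $u$ is a suffix of $s_i$ and $x_i\in V$. Put $N_u=N_u(\Sigma)$.

Consider the KT estimator (Krichevsky and Trofimov, 1981) on an alphabet of size $j$. By Stirling's formula, uniformly over strings of length $N$,

$$\log\frac{\text{maximal i.i.d. probability}}{\text{KT probability}}=\frac{j-1}2\log(N+1)+O(1).\tag{2}$$

Let $r_t(x)=(N_{s_t}(x)+\frac12)/(N_{s_t}+\frac k2)$ be the $k$-ary KT forecast in the current context. By (2),

$$R_n=\sum_{t\le n}\log\frac{r_t(x_t)}{\Phi(q_t)(x_t)}+O(\log n).\tag{3}$$

Now fix a split $e$, which we add as a subscript when necessary. For $u\in\Sigma^{\le D}$ put

$$n_u=N_u(C_e),\qquad \hat\theta_u=\frac{N_u(A_e)}{n_u},\qquad \kappa_u=\frac{N_u(A_e)+1/2}{n_u+1}.$$

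Let $K_u$ be the KT probability of the binary string seen in context $u$. CTW sets $W_s=K_s$ at depth $D$ and $W_u=\frac12K_u+\frac12\prod_\sigma W_{\sigma u}$ elsewhere. The value at the root is the probability it assigns to the binary data. For $|u|<D$ define

$$\beta_u=\frac{K_u}{\prod_\sigma W_{\sigma u}},\qquad w_u=\frac{\beta_u}{1+\beta_u},\qquad \phi_u=\log(1+\beta_u).$$

Taking ratios in the recursion gives the usual sequential form of CTW. With $s=s_t$, the forecast is $q_{e,t}=q^{(0)}$, where

$$q^{(D)}=\kappa_s,\qquad q^{(d)}=w_u\kappa_u+(1-w_u)q^{(d+1)}\quad(u\prec s,\ |u|=d).\tag{4}$$

Let $\Delta\phi_u$ be the change in $\phi_u$ caused by $x_t$. It is zero unless $u\prec s_t$. Since $W_u=\frac12e^{\phi_u}\prod_\sigma W_{\sigma u}$, for $u\prec s_t$ of length $d$ we have

$$\Delta\phi_u=\log\frac{b_e(q^{(d)},x_t)}{b_e(q^{(d+1)},x_t)}.\tag{5}$$

Finally, let $J_u=\sum_{s\succ u}n_s\,\mathrm{kl}(\hat\theta_s\|\hat\theta_u)$, where kl is the binary divergence and terms with $n_s=0$ are omitted. The next lemma says that CTW pools contexts only when their statistics are close.

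**Lemma 4** *There is a constant $c_1>0$ such that the following hold on every sequence at all times $t\le n$, where $n\ge2$ and $s=s_t$.*

*(a) For $|u|<D$, $\log\beta_u\le O(\log n)-J_u$. In particular, $0\le\phi_u=O(\log n)$.*

*(b) If $n_s\ge1$, then $w_u(\kappa_u-\kappa_s)^2$ and $(q^{(d)}-\kappa_s)^2$ are $O((\log n)/n_s)$ for all $u\prec s$ and all $d$.*

*(c) If $x$ lies in a side $V$ of $e$ and $j=N_s(V)\ge1$, then for all $d$,*
$$b_e(q^{(d)},x)\ge\frac j{n_s}\Big(1-c_1\sqrt{(\log n)/j}\Big).$$

**Proof** The product $\prod_\sigma W_{\sigma u}$ is at least a constant times $\prod_{s\succ u}K_s$. The maximal likelihood at $u$, divided by the product of those at the contexts $s\succ u$, equals $e^{-J_u}$. Thus (2) gives (a).

Call $u\prec s$ *live* if $w_u\ge1/n$. By (a), a live node satisfies $\mathrm{kl}(\hat\theta_s\|\hat\theta_u)=O((\log n)/n_s)$. Each of $\kappa_u$ and $\kappa_s$ is within $1/n_s$ of the corresponding $\hat\theta$, so Pinsker's inequality gives the first bound in (b) for live nodes. For the other nodes it follows from $w_u<1/n_s$. By (4), $q^{(d)}$ is a convex combination of $\kappa_s$ and the $\kappa_u$, in which $\kappa_u$ has coefficient at most $w_u$. Jensen's inequality gives the second bound.

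For (c) we may take $V=A_e$, so that $\hat\theta_s=j/n_s$. We may also assume that $j$ exceeds a large multiple of $\log n$. The inequality $\mathrm{kl}(\theta\|\theta')\ge(\sqrt\theta-\sqrt{\theta'})^2$ shows that live nodes have $\hat\theta_u\ge\hat\theta_s(1-O(\sqrt{(\log n)/j}))$. Moreover, $\kappa_u\ge\hat\theta_u(1-1/j)$ for every suffix $u$ of $s$, including $s$ itself. The proper suffixes that are not live have total coefficient at most $D/n\le D/j$. These three bounds give (c). ∎

### 2.3 Regular Sequences

**Definition 5** *An infinite sequence is $\varepsilon$-regular if $N^t_s(\sigma)+1\ge\varepsilon t$ for all $t$, $s$ and $\sigma$. It is regular if this holds for some $\varepsilon>0$. A decomposition has **rate** $f(n)$ if both of the following hold.*

- *Some decoder satisfies $R_n=O(f(n))$ uniformly on $\varepsilon$-regular sequences, for each $\varepsilon>0$.*
- *For every decoder there is a regular sequence with $\liminf_n R_n/f(n)>0$.*

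Almost every output of a strictly positive source is regular. When we consider regular sequences, constants may also depend on $\varepsilon$. Sums over $t$ then start at a large constant, since the omitted rounds contribute $O(1)$.

On such a sequence, $r_t$ stays in a compact subset of $\mathcal Z$, and $\pi_e(r_t)=\kappa_{e,s_t}+O(1/t)$. Put $\delta_{e,t}=q_{e,t}-\kappa_{e,s_t}$. Lemma 4(b), applied with $n=t$, gives $\delta_t=O(\rho_t)$. Hence (3) becomes

$$R_n=-\sum_{t\le n}\log\frac{\Phi(\pi(r_t)+\delta_t)(x_t)}{r_t(x_t)}+O(\log n).\tag{6}$$

## 3. Redundancy Bounds for General Decompositions

This section proves the upper bounds. They depend on how a decoder responds to a small error in one binary forecast, which we measure by

$$g_e(p,x)=\frac{\partial}{\partial q_e}\log\Phi(q)(x)\Big|_{q=\pi(p)}.$$

**Definition 6** *A decoder is **consistent** if $\Phi(\pi(p))=p$ for all $p\in\mathcal Z$. A consistent decoder is **aligned** if there are functions $\lambda_e:(0,1)\to\mathbb R$ such that*
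$$g_e(p,x)=\lambda_e(\pi_e(p))\,\psi_e(\pi_e(p),x)\qquad\text{for all }e,p,x.$$

For an aligned decoder, a unit of loss in the binary problem $e$ turns, to first order, into $\lambda_e$ units of multi-alphabet loss. This factor depends only on the forecast of that problem. Each $\lambda_e$ is smooth because $g_e$ is. For any consistent decoder, $\sum_xp(x)g_e(p,x)=0$.

**Lemma 7** *(i) $\mathcal E$ has a consistent decoder if and only if it is identifying. (ii) $\mathcal E$ has an aligned decoder if and only if it spans the entropy.*

**Proof** (i) Necessity is immediate. For sufficiency we adapt a least-squares rule of Wu et al. (2004). Given $q$, minimize

$$\sum_e\big((1-q_e)m(A_e)-q_em(B_e)\big)^2$$

over $m\in\mathbb R^\Sigma$ with $m(\Sigma)=1$. When $q=\pi(p)$, this quadratic form vanishes at $p$. It is then positive definite on vectors of sum zero, since otherwise a small perturbation of $p$ would have the same image under $\pi$. The minimizer is therefore unique, positive and smooth in $q$ on an open set containing $\pi(\mathcal Z)$. Let $\Phi$ be the minimizer on this set and the uniform distribution elsewhere.

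(ii) If $\mathcal E$ spans the entropy, then $H(m)=\sum_em(C_e)f_e(\pi_e(m))$ for smooth functions $f_e$. Differentiating with respect to $m(x)$ gives

$$\log p(x)=\sum_e\ell_e(\pi_e(p),x),$$

where $\ell_e(z,x)$ equals $f_e(z)+(1-z)f_e'(z)$ on $A_e$, equals $f_e(z)-zf_e'(z)$ on $B_e$, and is zero elsewhere. Thus $\partial_z\ell_e=\lambda_e\psi_e$ with $\lambda_e(z)=z(1-z)f''_e(z)$.

The decoder $\Phi(q)(x)\propto\exp\sum_e\ell_e(q_e,x)$ is consistent. Its normalizing constant has zero derivative at $q=\pi(p)$, because $\psi_e(\pi_e(p),\cdot)$ has mean zero under $p$. Hence it is aligned. The converse is proved in Appendix A. ∎

**Theorem 8** *On $\varepsilon$-regular sequences, a consistent decoder has $R_n=O(\sqrt{n\log n})$ and an aligned decoder has $R_n=O(\log^2n)$.*

**Proof** For a consistent decoder, the $t$th logarithm in (6) is $O(\rho_t)$. This gives the first claim.

For an aligned decoder, Taylor's theorem shows that this logarithm equals

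$$\sum_e\lambda_e(\kappa_{e,s_t})\log\frac{b_e(q_{e,t},x_t)}{b_e(\kappa_{e,s_t},x_t)}+O(\rho_t^2)=\sum_e\sum_{u\prec s_t}\lambda_e(\kappa_{e,s_t})\,\Delta\phi_{e,u}+O(\rho_t^2),$$

where we used (5). Fix $e$ and $u\prec s=s_t$, and put $a=|\kappa_u-\kappa_s|$. By (4), (5) and Lemma 4(b),

$$\Delta\phi_u=O(w_u(a+\rho_t)),\qquad w_ua^2=O(\rho_t^2),\qquad w_ua=O(\rho_t).$$

Replacing $\lambda_e(\kappa_s)$ by $\lambda_e(\kappa_u)$ therefore costs $O(w_ua(a+\rho_t))=O(\rho_t^2)$. Since $\sum_{t\le n}\rho_t^2=O(\log^2n)$,

$$R_n=-\sum_e\sum_{|u|<D}\sum_{t\le n}\lambda_e(\kappa_{e,u})\,\Delta\phi_{e,u}+O(\log^2n).$$

The factor $\lambda_e(\kappa_{e,u})$ is bounded and changes by $O(1/t)$ in round $t$, while $\phi_{e,u}=O(\log n)$. Summation by parts bounds each inner sum by $O(\log^2n)$. ∎

### 3.1 One-vs-All and All-Pairs

For the two standard flat decompositions we can remove the regularity assumption.

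**Theorem 9** *One-vs-all with the decoder $\Phi(q)(x)=q_x/\sum_\sigma q_\sigma$ has $R_n=O(\log^2n)$ uniformly over all sequences.*

**Proof** Let $\ell(z,y)=z-y\log z$, and let $y_\sigma$ be the indicator of $x_t=\sigma$. Since $\log Z\le Z-1$,

$$-\log\Phi(q_t)(x_t)\le\sum_\sigma\ell(q_{\sigma,t},y_\sigma)-1.$$

With $s=s_t$ we have $\kappa_{x_t,s}\ge r_t(x_t)$ and $\sum_\sigma\kappa_{\sigma,s}\le1+k/(N_s+1)$. Therefore

$$\sum_\sigma\ell(\kappa_{\sigma,s},y_\sigma)-1\le-\log r_t(x_t)+\frac k{N_s+1}.$$

The last terms sum to $O(\log n)$. By (3), it suffices to bound $\sum_t[\ell(q^{(0)},y_\sigma)-\ell(q^{(D)},y_\sigma)]$ for each $\sigma$. We do so by telescoping over the depth.

Fix $\sigma$ and a node $u$ of length $d<D$. In a round with $u\prec s=s_t$, write $z=q^{(d)}$, $z'=q^{(d+1)}$ and $y=y_\sigma$. Define $E_t$ by

$$\ell(z,y)-\ell(z',y)=-(1-\kappa_u)\Delta\phi_u+E_t.\tag{7}$$

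A visit to $u$ changes $\kappa_u$ by at most $1/(n_u+1)$, so the total variation of $\kappa_u$ is $O(\log n)$. By Lemma 4(a) and summation by parts, the first terms on the right of (7) sum to $O(\log^2n)$.

If $y=1$, then (5) gives $E_t=(z-\kappa_u\log z)-(z'-\kappa_u\log z')$. The convex function $z\mapsto z-\kappa_u\log z$ is minimized at $\kappa_u$, and $z$ lies between $z'$ and $\kappa_u$. Hence $E_t\le0$.

If $y=0$, then

$$E_t=z-z'+(1-\kappa_u)\log\frac{1-z}{1-z'}\le(z-z')\frac{\kappa_u-z'}{1-z'}=\frac{w_u(\kappa_u-z')^2}{1-z'}.$$

Let $j=N_s(\Sigma\setminus\{\sigma\})$. Each pair $(s,j)$ occurs in at most one round with $y=0$. When $j\ge4c_1^2\log n$, Lemma 4(c) gives $1-z'\ge j/(2n_s)$, and Lemma 4(b) bounds the numerator by $O((\log n)/n_s)$. Thus $E_t=O((\log n)/j)$, and these rounds contribute $O(\log^2n)$. There are $O(\log n)$ other rounds with $y=0$. In each of them $E_t\le1+\log(2n)$, because $1-z'\ge1/(2n)$. ∎

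For all-pairs, let $q_{x\sigma}=1-q_{\sigma x}$ be the forecast for $x$ against $\sigma$. Put $M_{x\sigma}=q_{\sigma x}/q_{x\sigma}$ and $M_{xx}=1$. The coupling rule of Price et al. (1995) is

$$\Phi(q)(x)\propto v_x,\qquad v_x=\Big(\sum_\sigma M_{x\sigma}\Big)^{-1}.\tag{8}$$

**Theorem 10** *All-pairs with the decoder (8) has $R_n=O(\sqrt{n\log n})$ uniformly over all sequences.*

**Proof** Since $M_{x\sigma}M_{\sigma x}=1$, the arithmetic-geometric mean inequality gives

$$\sum_xv_x=\sum_{x,\sigma}v_x^2M_{x\sigma}\ge\sum_{x,\sigma}v_xv_\sigma.$$

Thus $\sum_xv_x\le1$, a known property of reciprocal matrices (Stein and Mizzi, 2007). It follows that $\Phi(q)(x)\ge v_x$.

Let $s=s_t$, $x=x_t$ and $j=N_s(x)$. If $\xi=c_1\sqrt{(\log n)/j}\le\frac12$, Lemma 4(c) gives $1/q_{x\sigma}\le(1+2\xi)(j+N_s(\sigma))/j$. Hence

$$\frac1{v_x}=1+\sum_{\sigma\ne x}\Big(\frac1{q_{x\sigma}}-1\Big)\le\frac{N_s}j(1+2k\xi).$$

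As $r_t(x)\le(j+\frac12)/N_s$, the $t$th term of (3) is at most $O(\sqrt{(\log n)/j})$. Each triple $(s,x,j)$ occurs at most once, so these terms contribute $O(\sqrt{n\log n})$. Each of the remaining $O(\log n)$ rounds costs at most $\log(2kn)$. ∎

## 4. Going in Circles

We now prove matching lower bounds by driving the empirical transition matrix around small loops. After a loop, the binary predictors are nearly in the state in which they started, but the decoder may have lost an amount of order $\log t$. Against a decoder that is not aligned, about $\sqrt{n/\log n}$ fast loops fit into $n$ rounds. Against an aligned decoder with a non-constant $\lambda_e$, we use about $\log n$ slow loops.

We first show that slowly moving matrices are realized by actual sequences. For a strictly positive $P$, let $\mu_P$ be its stationary distribution on $\Sigma^D$.

**Lemma 11** *For every compact set $\mathcal K$ of strictly positive transition matrices there is $\eta>0$ with the following property. Let $P(t)$, $t\ge t_0$, be a continuous, piecewise smooth path in $\mathcal K$ with $\|P'(t)\|\le\eta/t$. Then some regular sequence **tracks** the path, meaning that*
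$$N_s^t(\sigma)=t\,\mu_{P(t)}(s)\,p_s(t)(\sigma)+O(1)\qquad\text{for all }s,\sigma.$$

**Proof** View the pairs $(s,\sigma)$ as the edges of the de Bruijn graph on $\Sigma^D$. The array $\Lambda(P)=(\mu_P(s)p_s(\sigma))$ is a positive circulation of total mass one, and it is smooth in $P$. Let $M(t)=t\Lambda(P(t))$. If $\eta$ is small, all entries of $M'(t)$ lie in $[c,1]$ for some $c>0$.

The integer circulations form a lattice that spans the space of circulations. Hence every circulation is entrywise within some constant $c'$ of an integer one. Fix $L>2c'/c$, and choose such an integer approximation $M_i$ of $M(iL)$ for each $i\ge i_0$. For large $i_0$, the circulation $M_{i_0}$ and all the differences $M_{i+1}-M_i$ are strictly positive.

By Euler's theorem, each of them is the edge count of a closed walk from the initial context. Concatenate these walks. They have bounded lengths, and the count $M_i$ is reached at time $iL+O(1)$, so $N^t=M(t)+O(1)$. All counts grow linearly, so the sequence is regular. ∎

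**Lemma 12** *A decoder that is not consistent has $R_n=\Omega(n)$ on some regular sequence.*

**Proof** Suppose that $\Phi(\pi(p))\ne p$. Track the constant matrix all of whose rows are $p$. By (6), $R_n/n$ tends to the divergence of $p$ from $\Phi(\pi(p))$, which is positive. ∎

### 4.1 Isolating One Node of One Predictor

Fix a node $u$ of length $D-1$, and let $U=\{\sigma u:\sigma\in\Sigma\}$ be the set of its children.

**Definition 13** *A strictly positive matrix $P$ is **tied at** $(e,\theta)$ if $\pi_e(p_s)=\theta$ for all $s\in U$, while for every other pair $(e',u')\in\mathcal E\times\Sigma^{<D}$, $(e',u')\ne(e,u)$, the values $\pi_{e'}(p_s)$, $s\succ u'$, are not all equal.*

**Lemma 14** *Matrices tied at $(e,\theta)$ are dense among the strictly positive matrices with $\pi_e(p_s)=\theta$ for all $s\in U$.*

**Proof** The latter matrices form an open subset of an affine space, and each pair $(e',u')$ excludes an algebraic subset. It suffices to show that each of these subsets is proper.

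If $u'\ne u$, then some $s\succ u'$ lies outside $U$, and its row can be varied freely. Suppose that $u'=u$ and $e'\ne e$. If $\pi_{e'}$ had a constant value $\theta'$ on $\{p:\pi_e(p)=\theta\}$, the vectors $\psi_e(\theta,\cdot)$ and $\psi_{e'}(\theta',\cdot)$ would define the same hyperplane. They would be proportional, which forces $e'=e$. ∎

Let $\mathcal K$ be a sufficiently small compact neighborhood of a tied matrix, and consider a sequence that tracks a path in $\mathcal K$. Every pair other than $(e,u)$ has $J=\Omega(t)$, so its weight $w$ is exponentially small by Lemma 4(a).

Write $w_t$, $\beta_t$ and $\phi_t$ for the quantities of the pair $(e,u)$ at time $t$. Put $\gamma_t=w_t(\kappa_u-\kappa_{s_t})$ if $s_t\in U$, and $\gamma_t=0$ otherwise. Then $\gamma_t=O(\rho_t)$. With $\mathbf 1_e$ denoting the $e$th unit vector, (4)–(6) give

$$R_n=-\sum_{t\le n}\log\frac{\Phi(\pi(r_t)+\gamma_t\mathbf 1_e)(x_t)}{r_t(x_t)}+O(\log n),\tag{9}$$

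$$\Delta\phi_t=\log\big(1+\gamma_t\psi_e(\kappa_{s_t},x_t)\big).\tag{10}$$

Let $\omega_t=\max_{s,s'\in U}|\hat\theta_s-\hat\theta_{s'}|$. By (2) and regularity,

$$\log\beta_t=\frac{k-1}2\log t-J_u+O(1),\qquad J_u=\Theta(t\omega_t^2).\tag{11}$$

Since $k\ge3$, there are constants $c_2,c_3>0$ such that, for large $t$,

$$\omega_t\le c_2\rho_t\ \Rightarrow\ 1-w_t=O(t^{-1/2}),\qquad\quad \omega_t\ge c_3\rho_t\ \Rightarrow\ w_t\le1/t.\tag{12}$$

### 4.2 Fast Loops

**Theorem 15** *If a decoder is consistent but not aligned, then $R_n=(\alpha+o(1))\sqrt{n\log n}$ on some regular sequence, for some $\alpha>0$.*

**Proof** We first claim that there are a split $e$, distributions $p,p'\in\mathcal Z$ with $\pi_e(p)=\pi_e(p')=\theta$, and vectors $v,v'$ of sum zero, such that

$$\langle g_e(p,\cdot),v\rangle\langle\psi,v'\rangle>\langle g_e(p',\cdot),v'\rangle\langle\psi,v\rangle,\qquad\text{where }\psi=\psi_e(\theta,\cdot).\tag{13}$$

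If not, replacing $v$ by $-v$ shows that equality always holds. For given $(e,\theta)$, fix $p'$ and $v'$ with $\langle\psi,v'\rangle=1$, and set $\lambda=\langle g_e(p',\cdot),v'\rangle$. For each $p$ with $\pi_e(p)=\theta$, the vector $g_e(p,\cdot)-\lambda\psi$ then has equal coordinates. Its mean under $p$ is zero, so it vanishes. The decoder would be aligned, which proves the claim.

By Lemma 14 and continuity, we may assume that $p$ and $p'$ are the rows of a tied matrix $P$ at two distinct contexts in $U$. Let $Y$ be the matrix with $v$ in the first of these rows and zeros elsewhere. Let $Y'$ have $v'$ in the second and zeros elsewhere.

For $s\in U$ put $\mu_s=\mu_P(s)$ and $g_s=g_e(p_s,\cdot)$. Let $\nu$ be the distribution on $U$ with $\nu_s\propto\mu_sp_s(C_e)$. The differential of $\pi_e$ at $p_s$ is $d_s(\cdot)=\theta(1-\theta)\langle\psi,\cdot\rangle/p_s(C_e)$. For matrices $X,X'$ define

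$$L_s(X)=\sum_{s'\in U}\nu_{s'}d_{s'}(X_{s'})-d_s(X_s),\qquad \mathcal B(X,X')=\sum_{s\in U}\mu_s\langle g_s,X_s\rangle L_s(X').$$

Substitution shows that $\mathcal B(Y,Y')$ and $\mathcal B(Y',Y)$ are the two sides of (13), multiplied by the same positive number. Hence

$$\alpha=\tfrac12\big(\mathcal B(Y,Y')-\mathcal B(Y',Y)\big)>0.$$

Now consider the path

$$P(t)=P+\rho_tX(\tau_t),\qquad X(\tau)=Y\cos\tau+Y'\sin\tau,\qquad\tau_t=1/\rho_t.$$

For large $t$ we have $0<\rho_t\tau_t'\le1/(2t)$ and $\rho_t'=O(\rho_t/t)$. We take $v$ and $v'$ small enough that Lemma 11 applies and the tracking sequence has $\omega_t\le c_2\rho_t$.

For $s\in U$, tracking gives

$$\kappa_s=\theta+\rho_td_s(X_s(\tau_t))+O(\rho_t^2),\qquad n_s/n_u=\nu_s+O(\rho_t).$$

Also, $\kappa_u=\sum_{s\in U}(n_s/n_u)\kappa_s+O(1/t)$. By (12), in a round with $s_t=s$,

$$\gamma_t=a_s(t)+O(\rho_t^2),\qquad\text{where }a_s(t)=\rho_tL_s(X(\tau_t)).$$

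In such a round $r_t=p_s+O(\rho_t)$, so the logarithm in (9) equals $a_s(t)g_s(x_t)+O(\rho_t^2)$. Setting $G_s(t)=\sum_xN_s^t(x)g_s(x)$, we get

$$R_n=-\sum_{s\in U}\sum_{t\le n}a_s(t)\big(G_s(t+1)-G_s(t)\big)+O(\log^2n).$$

Because $\langle g_s,p_s\rangle=0$, tracking also gives

$$G_s(t)=\tilde G_s(t)+O(\log t),\qquad\text{where }\tilde G_s(t)=\mu_s\,t\rho_t\langle g_s,X_s(\tau_t)\rangle.$$

Here $\tilde G_s'=O(1)$, $a_s'=O(1/t)$ and $a_sG_s=O(\log t)$. Therefore

$$\begin{aligned}R_n&=\sum_{s\in U}\int^n\tilde G_s(t)\,a_s'(t)\,dt+O(\log^2n)&&(14)\\ &=\int^n(\log t)\,\mathcal B\big(X(\tau_t),\dot X(\tau_t)\big)\,\tau_t'\,dt+O(\log^2n)&&(15)\\ &=\alpha\int^n(\log t)\,\tau'_t\,dt+O(\log^2n).&&(16)\end{aligned}$$

Step (14) is summation by parts. In (15) we used $t\rho_t^2=\log t$; the part of $a_s'$ that contains $\rho_t'$ adds only $O(\rho_t^2)$ to the integrand. For (16), the periodic function $\mathcal B(X,\dot X)-\alpha$ has mean zero and hence a bounded primitive. Integration by parts bounds its contribution by $O(\log n)$.

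The integral in (16) equals $\sqrt{n\log n}+O(\sqrt n)$, which completes the proof. ∎

### 4.3 Slow Loops

**Theorem 16** *Suppose that a decoder is aligned and that some $\lambda_e$ is either non-constant or a negative constant. Then $R_n=(\alpha+o(1))\log^2n$ on some regular sequence, for some $\alpha>0$.*

**Proof** Write $\lambda=\lambda_e$. For $p\in\mathcal Z$ and $\theta=\pi_e(p)$, alignment and Taylor's theorem give

$$\log\frac{\Phi(\pi(p)+\gamma\mathbf 1_e)(x)}{p(x)}=\lambda(\theta)\log\big(1+\gamma\psi_e(\theta,x)\big)+\gamma^2h(p,x)+O(|\gamma|^3),$$

with $h$ smooth. Exponentiate this identity and average over $x\sim p$. The left side becomes $1$, so comparing coefficients of $\gamma^2$ yields

$$\sum_xp(x)h(p,x)=\frac{\lambda(\theta)-\lambda(\theta)^2}2\sum_xp(x)\psi_e(\theta,x)^2.\tag{17}$$

Since $\sum_t\rho_t^3<\infty$, Equations (9) and (10) become

$$R_n=-\sum_{t\le n}\lambda(\pi_e(r_t))\,\Delta\phi_t-\sum_{t\le n}\gamma_t^2h(r_t,x_t)+O(\log n).\tag{18}$$

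Choose $\theta_0\in(0,1)$, with $\lambda'(\theta_0)\neq0$ if $\lambda$ is non-constant. Take a matrix $P$ tied at $(e,\theta_0)$ and a context $s^*\in U$. We define a family $P(\theta,y)$ by rescaling each row $s\in U$ separately on $A_e$ and on $B_e$, keeping $p_s(C_e)$ fixed. The rescaling makes $\pi_e(p_{s^*})=\theta+y$, and $\pi_e(p_s)=\theta$ for the other $s\in U$. For $(\theta,y)$ near $(\theta_0,0)$ these matrices lie in the neighborhood $\mathcal K$ of Section 4.1.

*Case 1: $\lambda$ is non-constant.* Choose $\theta_1$ near $\theta_0$ with $\lambda(\theta_1)>\lambda(\theta_0)$, and a small $y_1>0$. Let $(\theta(t),y(t))$ travel repeatedly around the rectangle

$$(\theta_0,0)\to(\theta_1,0)\to(\theta_1,y_1)\to(\theta_0,y_1)\to(\theta_0,0),$$

at constant speed with respect to $\log t$. Take the period $T$ large enough for Lemma 11. During the $j$th circuit, $\log t=jT+O(1)$.

The tracking sequence has $\omega_t=y(t)+O(1/t)$. Both $\gamma_t$ and $\Delta\phi_t$ are $O(w_ty(t)+1/t)$. When $s_t\in U$, we also have $\pi_e(r_t)=\theta(t)+O(y(t)+1/t)$. Thus (18) gives

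$$R_n=-\sum_{t\le n}\lambda(\theta(t))\,\Delta\phi_t+O\Big(\sum_{t\le n}w_ty(t)^2\Big)+O(\log n).$$

By (12), $w_t\le1/t$ unless $y(t)\le2c_3\rho_t$. A circuit contains $O(t\rho_t)$ rounds with $0<y(t)\le2c_3\rho_t$, and they contribute $O(t\rho_t^3)=O(1)$ to the error sum. As there are $O(\log n)$ circuits, that sum is $O(\log n)$. Summation by parts now gives

$$R_n=\sum_{t\le n}\phi_t\big(\lambda(\theta(t))-\lambda(\theta(t-1))\big)+O(\log n).$$

Only rounds within distance $O(1/t)$ of a horizontal side contribute. By (11), $\phi_t=O(1)$ on the side $y=y_1$, whereas $\phi_t=\frac{k-1}2\log t+O(1)$ on the side $y=0$. The $j$th circuit therefore contributes

$$\frac{k-1}2\,jT\,\big(\lambda(\theta_1)-\lambda(\theta_0)\big)+O(1).$$

Summing over $j\le(\log n)/T+O(1)$ proves the claim with $\alpha=(k-1)(\lambda(\theta_1)-\lambda(\theta_0))/(4T)$.

*Case 2: $\lambda$ is a negative constant.* The first sum in (18) telescopes to $O(\log n)$. Track the path $P(\theta_0,a\rho_t)$ with $a=c_2/2$. By (12), $w_t\to1$. With $\nu$ defined as in the preceding proof, a round with $s_t=s\in U$ has

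$$\gamma_t=a\rho_t(\zeta_s+o(1)),\qquad\text{where }\zeta_s=\nu_{s^*}-\mathbf 1\{s=s^*\}\ne0.$$

In these rounds $r_t\to p_s$, and the pair $(s,x)$ has limiting frequency $\mu_P(s)p_s(x)$. The weights $\rho_t^2$ are eventually decreasing, and their sum up to $n$ is $(\frac12+o(1))\log^2n$. Abel summation gives

$$R_n=-\Big(\frac{a^2}2\sum_{s\in U}\mu_P(s)\,\zeta_s^2\sum_xp_s(x)h(p_s,x)+o(1)\Big)\log^2n.$$

By (17), every inner sum is negative. ∎

The only decoders not covered by these results have constant nonnegative $\lambda_e$. Such a decoder can exist only in the presence of a tree.

**Lemma 17** *If $\mathcal E$ has an aligned decoder for which every $\lambda_e$ is a nonnegative constant, then $\mathcal E$ contains a tree.*

**Proof** Differentiating the identity $\log\Phi(\pi(p))(x)=\log p(x)$ along $\mathcal Z$ gives, for any aligned decoder,

$$d\log p(x)=\sum_e\lambda_e(\pi_e(p))\,\psi_e(\pi_e(p),x)\,d\pi_e(p).\tag{19}$$

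For $x\in C_e$, let $V_e(x)$ be the side of $e$ that contains $x$. When the $\lambda_e$ are constant, (19) integrates to

$$\log m(x)-\log m(\Sigma)=c_x+\sum_{e:\,x\in C_e}\lambda_e\big(\log m(V_e(x))-\log m(C_e)\big).$$

By Observation 3 we may compare coefficients. Call $e$ *active* if $\lambda_e>0$. The coefficient of $\log m(\Sigma)$ shows that some active split has $C_e=\Sigma$.

Let $V$ be a side of an active split with $|V|\ge2$, and take $x\in V$. The term $\log m(V)$ is absent on the left and receives a positive contribution on the right. Only an active split $e'$ with $C_{e'}=V$ can cancel it. Starting from $\Sigma$, we can thus keep splitting until only singletons remain. ∎

## 5. Classifying Alphabet Decompositions

We now combine the upper and lower bounds.

**Theorem 18** *Let $k\ge3$ and $D\ge1$. Every decomposition $\mathcal E$ has a rate, and this rate is*

$$\begin{cases}\log n,&\text{if }\mathcal E\text{ contains a tree;}\\ \log^2n,&\text{if }\mathcal E\text{ spans the entropy but contains no tree;}\\ \sqrt{n\log n},&\text{if }\mathcal E\text{ is identifying but does not span the entropy;}\\ n,&\text{if }\mathcal E\text{ is not identifying.}\end{cases}$$

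**Proof** We start with the upper bounds. If $\mathcal E$ contains a tree, multiply the forecasts along its root-to-leaf paths. This is DECO, which has $R_n\le\frac12(k-1)k^D\log n+O(1)$ on every sequence (Begleiter and El-Yaniv, 2006, Lemma 15 and Theorem 19). The second and third cases follow from Lemma 7 and Theorem 8. In the fourth case the uniform prediction suffices.

For the lower bounds, let $\Phi$ be any decoder. In the fourth case $\Phi$ is not consistent, and Lemma 12 applies. In the third case $\Phi$ is not aligned, by Lemma 7, so Lemma 12 or Theorem 15 applies. In the second case, if neither of these applies, then Lemma 17 shows that Theorem 16 does.

The first case follows from a standard martingale argument (Dawid, 1984). Let $Q(\mathbf x_1^n)=\prod_tr_t(x_t)$. This is a Dirichlet mixture of strictly positive sources, so $Q$-almost every sequence is regular. Under $Q$, the ratio $P_{\rm ALG}/Q$ is a nonnegative martingale and is almost surely bounded. On a sequence with both properties, (2) gives $R_n\ge\frac12(k-1)k^D\log n-O(1)$. ∎

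The next corollary concerns the worst case over *all* sequences, with no regularity assumption.

**Corollary 19** *Let $R_n^*=\max_{\mathbf x_1^n}R_n$.*

*(i) If $\mathcal E$ contains a tree, some decoder has $R_n^*=O(\log n)$. Otherwise every decoder has $R_n^*=\Omega(\log^2n)$.*

*(ii) For one-vs-all, every decoder has $R_n^*=\Omega(\log^2n)$, and normalization attains this order.*

*(iii) For all-pairs, every decoder has $R_n^*=\Omega(\sqrt{n\log n})$, and the rule (8) attains this order.*

**Proof** Part (i) follows from Theorem 18 and its proof. Every tree has a split whose two sides are singletons, so one-vs-all contains no tree. All-pairs does not span the entropy, because $\log m(\Sigma)$ occurs in $H$ but in none of its functions (1). The upper bounds are Theorems 9 and 10. ∎

The criteria are also easy to apply to other families.

**Corollary 20** *(i) Suppose that $C_e=\Sigma$ for all $e$, as in a classical output code. If $\mathcal E$ includes all the one-vs-all splits, its rate is $\log^2n$. Otherwise the rate is $\sqrt{n\log n}$ when the indicator vectors of the sides span $\mathbb R^\Sigma$, and $n$ when they do not.*

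*(ii) For $k\ge4$, adding a single one-vs-all split to all-pairs lowers its rate from $\sqrt{n\log n}$ to $\log^2n$.*

**Proof** (i) Such a family contains no tree. By Observation 3 it can span the entropy only if every singleton is a side, and this condition is clearly sufficient. The map $\pi$ is linear here, which gives the criterion for being identifying.

(ii) Let the added split be $\{a\}|\Sigma\setminus\{a\}$. The identity

$$H(m)=\sum_{\sigma\ne a}m(\sigma)\log\frac{m(\sigma)}{m(a)}+m(\Sigma)\log\frac{m(a)}{m(\Sigma)}$$

expresses $H$ through the functions (1). There is no tree, because no split has $C_e=\Sigma\setminus\{a\}$. ∎

**Remark 21** *The three standard decoders all satisfy $g_e=\lambda\psi_e$ for a scalar $\lambda$, and their rates reflect what this scalar depends on. For a tree, $\lambda=1$. For one-vs-all, $\lambda=1-p(\sigma)$, which varies but is determined by the binary forecast. For all-pairs with (8), $\lambda=p(\sigma)+p(\sigma')$, which the binary forecast does not determine. In the last case CTW may pool two contexts with different values of $\lambda$. A fast loop then moves binary loss from one of them to the other.*

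## 6. A Flat Scheme with a Different Zero-Order Estimator

The lower bounds concern components that are trained under the binary log-loss. A flat scheme can have logarithmic redundancy if its components use a Poisson likelihood instead. The construction rests on the multinomial-Poisson transformation (see Baker, 1994). Separate trees with gamma priors for separate labels were used for event streams by Gunawardana et al. (2011).

For each symbol $\sigma$, run the CTW recursion with $K_u$ replaced by

$$K^\sigma_u=\int_0^\infty z^{N_u(\sigma)}e^{-N_uz}\,\frac{e^{-z}}{\sqrt{\pi z}}\,dz=\frac{\Gamma(N_u(\sigma)+\frac12)}{\sqrt\pi\,(N_u+1)^{N_u(\sigma)+1/2}}.$$

Let $W^\sigma(\mathbf x_1^n)$ be the value at the root after $n$ symbols. Component $\sigma$ reports the number $W^\sigma(\mathbf x_1^{t-1}\sigma)/W^\sigma(\mathbf x_1^{t-1}\sigma')$, which is the same for all $\sigma'\ne\sigma$. The prediction is obtained by normalizing these $k$ numbers.

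**Theorem 22** *Let $P$ be a source. For each $\sigma$, let $\mathcal S_\sigma$ be the leaf set of a full context tree of height at most $D$, such that $p_s(\sigma)$ depends only on the suffix of $s$ in $\mathcal S_\sigma$. Then on every sequence the above scheme satisfies*
$$\log P(\mathbf x_1^n)-\log P_{\rm ALG}(\mathbf x_1^n)\le\sum_\sigma|\mathcal S_\sigma|\Big(\frac12\log(n+1)+c\Big),$$
*where $c$ is an absolute constant.*

**Proof** The CTW recursion computes a mixture over context trees, in which a tree with leaf set $\mathcal S$ has prior probability at least $4^{-|\mathcal S|}$ (Begleiter and El-Yaniv, 2006, Definition 1 and Corollary 4). Independently for each $\sigma$, draw a tree from this prior and give its leaves independent values with density $e^{-z}/\sqrt{\pi z}$. This defines random functions $z_\sigma(s)$. With $Z(s)=\sum_\sigma z_\sigma(s)$,

$$Q(\mathbf x_1^n):=e^n\prod_\sigma W^\sigma(\mathbf x_1^n)=\mathbb E\prod_{t\le n}z_{x_t}(s_t)\,e^{1-Z(s_t)}.$$

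The scheme predicts $x$ with probability proportional to $Q(\mathbf x_1^{t-1}x)$. Since $Ze^{1-Z}\le1$, we have $\sum_xQ(\mathbf x_1^{t-1}x)\le Q(\mathbf x_1^{t-1})$. Hence $P_{\rm ALG}\ge Q$.

On the other hand, with counts taken over all $n$ symbols,

$$P(\mathbf x_1^n)=e^n\prod_\sigma\prod_{u\in\mathcal S_\sigma}p_u(\sigma)^{N_u(\sigma)}e^{-N_up_u(\sigma)}.$$

Consider a factor with $N=N_u\ge1$ and $a=N_u(\sigma)\le N$. It is at most $(a/N)^ae^{-a}$. Since $\Gamma(a+\frac12)=\Theta((a/e)^a)$ and $(1+1/N)^a\le e$, this is $O(\sqrt{N+1})\,K_u^\sigma$. Factors with $N_u=0$ equal $K_u^\sigma=1$. The bound $W^\sigma\ge4^{-|\mathcal S_\sigma|}\prod_{u\in\mathcal S_\sigma}K_u^\sigma$ completes the proof. ∎

## 7. Related Work

Hierarchical decompositions for CTW were proposed by Tjalkens et al. (1994) and developed by Volf (2002). Begleiter and El-Yaniv (2006) proved the point-wise bound that supplies the first upper bound of Theorem 18. Their comparison with flat schemes was experimental.

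Our decompositions are the ternary output codes of Allwein et al. (2000). Rules for turning binary probabilities into a multiclass distribution were proposed by Price et al. (1995), Hastie and Tibshirani (1998), Zadrozny (2001) and Wu et al. (2004). Recently, Kumoi (2026) characterized the codes for which product decoding of exact posteriors returns the most probable class.

The regret guarantees that we know for such reductions assume an underlying distribution. Beygelzimer et al. (2009) give squared-loss bounds for probability estimation with trees and output codes. The closest result under the log-loss is due to Ben-Yishai and Ordentlich (2021). They prove an exact decomposition of the expected regret for trees, and for one-vs-all they prove

$$\mathrm{KL}\Big(p\,\Big\|\,q\big/\textstyle\sum_\sigma q_\sigma\Big)\le\displaystyle\sum_\sigma\mathrm{kl}(p(\sigma)\|q_\sigma).$$

Applied round by round, this bounds the expected redundancy of one-vs-all on a Markov source by $O(\log n)$. Corollary 19 shows that the corresponding point-wise statement is false, whatever the constant factor and whatever the smooth decoder. Table 1 summarizes the comparison.

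| Decomposition | Earlier guarantee | Best point-wise rate over all sequences |
|---|---|---|
| Tree | $O(\log n)$ point-wise (Begleiter and El-Yaniv, 2006) | $\Theta(\log n)$ |
| One-vs-all | $O(\log n)$ in expectation (via Ben-Yishai and Ordentlich, 2021) | $\Theta(\log^2n)$ |
| All-pairs | None known to us | $\Theta(\sqrt{n\log n})$ |
| Any family without a tree | None known to us | $\Omega(\log^2n)$ |

Table 1: Redundancy of decomposed CTW predictors for fixed $k$ and $D$.

It is well known that small total regret need not imply small regret on subsequences. This motivates the time selection functions studied by Blum and Mansour (2007), and our loops exploit the same distinction. The elimination of unknown functions in Appendix A is Abel's method for functional equations (see Pereira and Pirio, 2015).

## 8. Concluding Remarks

Among all ways of smoothly recombining binary CTW predictors, logarithmic point-wise redundancy requires a hierarchical decomposition. One-vs-all misses it by one logarithmic factor, and all-pairs misses it by a polynomial factor. This ordering agrees with the experiments of Begleiter and El-Yaniv. However, our results are asymptotic and adversarial, and we do not claim that the same mechanism explains the differences on short text files.

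Two restrictions remain. First, for general decompositions the upper bounds of Theorem 18 are proved only on regular sequences. Very rare symbols might produce further rates, although this does not happen for the three standard schemes. Second, our decoders are smooth and have no memory. Some restriction of this kind is necessary, since a decoder with access to the past could ignore the binary predictors altogether. It would be interesting to know whether the classification survives for decoders that are only Lipschitz, such as those based on medians.

## References

- E.L. Allwein, R.E. Schapire, and Y. Singer. Reducing multiclass to binary: A unifying approach for margin classifiers. *Journal of Machine Learning Research*, 1:113–141, 2000.
- S.G. Baker. The multinomial-Poisson transformation. *The Statistician*, 43(4):495–504, 1994.
- R. Begleiter and R. El-Yaniv. Superior guarantees for sequential prediction and lossless compression via alphabet decomposition. *Journal of Machine Learning Research*, 7:379–411, 2006.
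- A. Ben-Yishai and O. Ordentlich. Constructing multiclass classifiers using binary classifiers under log-loss. arXiv:2102.08184, 2021.
- A. Beygelzimer, J. Langford, Y. Lifshits, G. Sorkin, and A.L. Strehl. Conditional probability tree estimation analysis and algorithms. In *Uncertainty in Artificial Intelligence*, 2009.
- A. Blum and Y. Mansour. From external to internal regret. *Journal of Machine Learning Research*, 8:1307–1324, 2007.
- A.P. Dawid. Statistical theory: The prequential approach. *Journal of the Royal Statistical Society, Series A*, 147:278–292, 1984.
- A. Gunawardana, C. Meek, and P. Xu. A model for temporal dependencies in event streams. In *Advances in Neural Information Processing Systems 24*, 2011.
- T. Hastie and R. Tibshirani. Classification by pairwise coupling. *Annals of Statistics*, 26(2):451–471, 1998.
- R. Krichevsky and V. Trofimov. The performance of universal encoding. *IEEE Transactions on Information Theory*, 27:199–207, 1981.
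- G. Kumoi. When is product decoding of ECOC MAP-consistent? Pair structure and the n-vs-rest codes. arXiv:2611.33044, 2026.
- J.V. Pereira and L. Pirio. *An Invitation to Web Geometry*. Springer, 2015.
- D. Price, S. Knerr, L. Personnaz, and G. Dreyfus. Pairwise neural network classifiers with probabilistic outputs. In *Advances in Neural Information Processing Systems 7*, 1995.
- W.E. Stein and P.J. Mizzi. The harmonic consistency index for the analytic hierarchy process. *European Journal of Operational Research*, 177:488–497, 2007.
- T.J. Tjalkens, F.M.J. Willems, and Y. Shtarkov. Multi-alphabet universal coding using a binary decomposition context tree weighting algorithm. In *Proc. 15th Symposium on Information Theory in the Benelux*, pages 259–265, 1994.
- P.A. Volf. *Weighting Techniques in Data Compression: Theory and Algorithms*. PhD thesis, Technische Universiteit Eindhoven, 2002.
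- F.M.J. Willems, Y.M. Shtarkov, and T.J. Tjalkens. The context-tree weighting method: Basic properties. *IEEE Transactions on Information Theory*, 41(3):653–664, 1995.
- T.-F. Wu, C.-J. Lin, and R.C. Weng. Probability estimates for multi-class classification by pairwise coupling. *Journal of Machine Learning Research*, 5:975–1005, 2004.
- B. Zadrozny. Reducing multiclass to binary by coupling probability estimates. In *Advances in Neural Information Processing Systems 14*, pages 1041–1048, 2001.

## Appendix A. Completing the Proof of Lemma 7

We show that if $\mathcal E$ has an aligned decoder, then it spans the entropy.

**Proof** Equation (19) holds for every aligned decoder. Integrating it over the connected set $\mathcal Z$ gives

$$\log p(x)=c_x+\sum_e\int_{1/2}^{\pi_e(p)}\lambda_e(z)\psi_e(z,x)\,dz.$$

Put $p=m/m(\Sigma)$, multiply by $m(x)$, and sum over $x$. The result is

$$\sum_x\big(m(x)\log m(x)-c_xm(x)\big)-m(\Sigma)\log m(\Sigma)=\sum_eF_e\big(m(A_e),m(B_e)\big),\tag{20}$$

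where each $F_e(a,b)$ is smooth on $(0,\infty)^2$ and homogeneous of degree one.

We first derive a differential equation for a single $F_e$. Every other term of (20) depends on $m$ only through one coordinate, through $m(\Sigma)$, or through the masses of the two sides of another split. Fix such a term, and let $\mathcal Y$ be the span of the corresponding indicator vectors.

If $0$, $\alpha$ and $\alpha'$ are distinct, the vector $\alpha\mathbf 1_{A_e}+\alpha'\mathbf 1_{B_e}$ determines $e$ and so does not lie in $\mathcal Y$. Hence the subspace

$$\{(\alpha,\alpha'):\alpha\mathbf 1_{A_e}+\alpha'\mathbf 1_{B_e}\in\mathcal Y\}$$

is contained in one of the lines $\alpha=0$, $\alpha'=0$ and $\alpha=\alpha'$. Its orthogonal complement is the image of $\mathcal Y^\perp$ under $v\mapsto(v(A_e),v(B_e))$. Therefore some $v\perp\mathcal Y$ is mapped to $(1,0)$, $(0,1)$ or $(1,-1)$.

Differentiation in the direction $v$ annihilates the chosen term, and it acts on $F_e$ as $\partial_a$, $\partial_b$ or $\partial_a-\partial_b$. Applying one such derivative for each of the other terms, we find that for some $M\ge2$,

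$$\partial_a^M\,\partial_b^M\,(\partial_a-\partial_b)^MF_e=0.\tag{21}$$

Next we solve (21). Write $F_e(a,b)=bf(\xi)$ with $\xi=a/b$. The three derivatives send a function $b^jf(\xi)$ to $b^{j-1}$ times $f'$, $jf-\xi f'$ and $(1+\xi)f'-jf$, respectively. So (21) is a linear ordinary differential equation of order $3M$ for $f$. Its leading coefficient $(-\xi)^M(1+\xi)^M$ does not vanish on $(0,\infty)$, and its solution space has dimension $3M$.

The following $2+3(M-2)+4=3M$ homogeneous functions solve (21):

$$a,\quad b;\qquad\quad a^ib^{1-i},\quad b^ia^{1-i},\quad a^i(a+b)^{1-i}\quad(2\le i<M);$$

$$a\log\frac a{a+b},\qquad b\log\frac a{a+b},\qquad a\log\frac b{a+b},\qquad b\log\frac b{a+b}.$$

Indeed, each is a sum of terms annihilated by one of the three factors in (21). They are also linearly independent. At $b=1$ the rational ones are distinguished by the orders of their poles at $0$, $-1$ and $\infty$, while $1$, $\log\xi$ and $\log(1+\xi)$ are independent over the rational functions. They therefore form a basis of the solution space.

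Substituting into (20), we conclude that $H$ minus a linear combination of the functions (1) is a rational function of $m$. This difference is also a sum of linear forms multiplied by logarithms $\log m(V)$. By Observation 3 it is zero. ∎
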